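# Random tasks replace Gaussian inputs: distribution-free in-context learning of single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pretrained transformers can learn polynomial single-index functions $\sigma(\langle\beta,x\rangle)$ in-context, with a prompt length governed by the dimension $r$ of the subspace from which $\beta$ is drawn. The existing guarantees assume Gaussian inputs. We show that the randomness of the task makes this assumption unnecessary at test time. We construct one polynomial-size transformer that, after its embedding is pretrained, reaches any fixed accuracy under *every* input distribution obeying a bound on its scale. The link $\sigma$ is unknown and may change with the task. The prompt length is $O(r)$ if $\sigma$ has no axis of symmetry, which is optimal, and $O(r^2)$ for all polynomial links. The exponent depends on neither the degree $P$ nor the information exponent. A polynomial-time algorithm attains the $O(r)$ bound for every sub-Gaussian task distribution with a small Gaussian perturbation. Without the perturbation, $r^{P/2-o(1)}$ examples can be necessary under the sparse parity hypothesis. The proof combines a completeness theorem for label transformations with an attention matrix that, for an arbitrary point set, preserves linear functions and suppresses high-degree Gaussian chaos.

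## 1 Introduction

In in-context learning (ICL), a model with frozen weights predicts the label of a query from examples placed in its prompt [BMR+20, GTLV22]. Oko, Song, Suzuki and Wu [OSSW24] explained how pretraining can make this process efficient for a nonlinear function class. Their tasks are single-index polynomials of degree $P$ whose index vectors share an $r$-dimensional subspace of $\mathbb R^d$. Pretraining finds the subspace, after which $r^{\Theta(P)}$ examples suffice. They asked whether the prompt length can be brought down to that of feature learning in $r$ dimensions. Subsequent works have lowered the exponent [NSO+25, KS25, OHS25].

We start from two observations about this line of work.

- Its proofs expand the target in Hermite polynomials of the input, so they need Gaussian inputs. But the inputs in a prompt are supplied by the user. They may be sparse, discrete, clustered or algebraically dependent. This leads to the question:

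  *Can a transformer learn nonlinear low-dimensional tasks from a short prompt, whatever the input distribution?*

- For a worst-case index vector, the answer appears to be negative. On sparse inputs a degree-$P$ link encodes a parity of $P$ bits, for which efficient algorithms are believed to need about $r^{P/2}$ examples. The model of [OSSW24] has a second source of randomness, however, since the index is redrawn for every task. So we also ask:

  *Can the randomness of the task do the work that is usually assigned to Gaussian inputs?*

### 1.1 Our Contributions

#### 1.1.1 Function Class: Random Single-index Models on Arbitrary Inputs

We consider prompts with labels

$$y_i=\sigma(\langle\beta,x_i\rangle)+\varsigma_i, \tag{1.1}$$

where $\beta$ is uniform on the unit sphere of an unknown $r$-dimensional subspace and $\sigma$ is an unknown polynomial. We bound the scale of the inputs and assume nothing else about their distribution. In particular, they need no density, independent coordinates, symmetry or anti-concentration.

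We call $\sigma$ *symmetric* if $\sigma(2c-z)=\sigma(z)$ for some $c\in\mathbb R$ and all $z$. No polynomial of odd degree is symmetric, and for $P\ge3$ a generic polynomial of degree $P$ is not.

#### 1.1.2 Main Result: Distribution-free Learning In-Context

**Theorem (Informal).** *For every fixed accuracy there is a polynomial-size transformer that learns (1.1) in-context under every input distribution of bounded scale, provided that the number $T$ of pretraining tasks and the prompt length $N$ satisfy*

$$\underbrace{T\gtrsim d\,r^{2+p}}_{\text{pretraining}},\qquad \underbrace{N\gtrsim r^{p}}_{\text{inference}}.$$

*Here $p=1$ for non-symmetric links, and $p=2$ for arbitrary polynomial links.*

We know of no earlier polynomial-time guarantee for general polynomial links and arbitrary inputs whose exponent is independent of the degree, even for a single task with a known link. Three remarks put the result in context.

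- The difficulty is computational. Least squares over $(\beta,\sigma)$ has only $r+P+1$ parameters, but it is not known to be solvable efficiently.
- A little Gaussian randomness in the task is enough (Theorem 2), and matching its covariance is not. An index drawn from the hypercube is conjecturally hard (Proposition 3), while an arbitrarily small fixed Gaussian perturbation of it is easy.
- We keep the pretraining data of [OSSW24], which has Gaussian inputs, and use one example per task. Some assumption on the pretraining inputs is conjecturally unavoidable (Proposition 3).

### 1.2 Related Works

**In-context learning of single-index models.** The bound of [OSSW24] requires about $r^{4P}$ in-context examples. Let $k\in\{1,2\}$ be the generative exponent of the link. Nishikawa et al. [NSO+25] obtain $\tilde O(r^{3k/2})$ with softmax attention, and Oh, Huang and Suzuki [OHS25] obtain $\tilde O(r^{3k})$ with Mamba. Both fix the link across tasks. Kuwataka and Suzuki [KS25] allow varying links with $\tilde O(r^{k+2})$ examples by updating weights at test time. All four works assume Gaussian inputs. High-dimensional asymptotics for one attention layer appear in [GXZ26, LRL+26]. Shi et al. [SLCL26] treat general task families through a cover of the family, which in our setting can have $e^{\Omega(r)}$ elements.

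**Single-index models beyond Gaussian data.** Under Gaussian inputs, transforming the labels makes polynomial links learnable from nearly linearly many samples [MM18, CM20, DPVLB24, LOSW24]. Under arbitrary bounded inputs, *monotone* Lipschitz links are efficiently learnable [KKKS11]. Results between these two cases assume spherical symmetry, closeness to a Gaussian, or log-concavity [BPVZ23, LVM26, DKM26], or they perturb the input distribution [CMM25].

The closest idea to ours is classical. Most projections of a high-dimensional distribution look Gaussian [DF84] and have nearly linear conditional means [HL93, Lee13]. Those results need concentrated norms and nearly orthogonal inputs. We need neither, and $\langle\beta,x\rangle$ may be far from Gaussian for every $\beta$.

**Borrowed tools.** Our attention matrix is built from $D$-optimal designs [KW60], in the spirit of Forster decompositions [DKT21]. The use of attention to run kernel gradient descent comes from [CCS24]. The pretraining step is a standard spectral estimator [CM20, TJJ21].

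## 2 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, the operator norm, and the norm of $L^2(\gamma)$, where $\gamma$ is the standard Gaussian density. Let $h_k=\mathrm{He}_k/\sqrt{k!}$, and let $\hat e_k$ be the coefficients of $e\in L^2(\gamma)$ in this basis. For matrices, $A\circ G$ and $G^{\circ k}$ denote entrywise products and powers. The $i$-th coordinate vector is $\mathbf 1_i$.

### 2.1 Data Generating Process

Let $\mathcal S\subset\mathbb R^d$ be a subspace of dimension $r$, with orthogonal projection $\Pi$. A test prompt has $n=N+1$ tokens: a query $x_0$ and examples $(x_i,y_i)_{i=1}^N$. We put $f_i=\sigma(\langle\beta,x_i\rangle)$ and $y_i=f_i+\varsigma_i$.

**Assumption 1 (test prompts).** The task $(\beta,\sigma)$, the inputs and the noise are independent, and they satisfy the following.

1. **Index.** $\beta$ is uniform on the unit sphere of $\mathcal S$.
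2. **Link.** $\sigma$ lies in a fixed compact set $\mathcal K$ of polynomials of degree at most $P$. It may be random and may depend on $\beta$.
3. **Inputs.** $x_0,\dots,x_N$ are exchangeable, with $\mathbb E(\|\Pi x_0\|^2/r)^P\le\mathsf m$ and $\|\mathbb E x_0x_0^\top\|\le\mathsf s$, where $\mathsf s\ge1$.
4. **Noise.** The $\varsigma_i$ are i.i.d. from a fixed centered law with $\mathbb E e^{c|\varsigma|}<\infty$ for some $c>0$. Their variance is $\tau^2$.

Exchangeability covers i.i.d. inputs, and also any fixed list of points presented in random order. We set $p=1$ if $\mathcal K$ contains no symmetric polynomial, and $p=2$ otherwise. Constants count as symmetric.

The risk of a prediction $\hat y$ is $\mathcal R_N=\mathbb E|\hat y-f_0|$. It bounds the excess absolute risk used in [OSSW24].

**Assumption 2 (pretraining).** We observe one example $(x^t,y^t)$ from each of $T$ independent tasks. The input is $\mathcal N(0,I_d)$ and the index is uniform on the unit sphere of $\mathcal S$. The link is drawn from a fixed law on a bounded set of non-constant polynomials of degree at most $P$. The noise has a fixed law on $[-\tau_0,\tau_0]$. These four variables are independent.

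The pretraining links and noise need not be related to those at test time.

### 2.2 Student Model: Transformer with Looped Kernel Attention

The model has one trainable matrix $W\in\mathbb R^{d\times r}$. Its hyperparameters are numbers $B,\Lambda\ge1$ and $\delta,\mu\in(0,1/4]$, and a finite set of frequencies $\Omega\subset\mathbb R$.

**Embedding.** Let $u_i=W^\top x_i/(B\sqrt r)$. Token $i$ is *active* if $\|u_i\|^2\le1/2$, and the first block masks all other tokens. Draw independent fair dropout bits $\xi_1,\dots,\xi_N\in\{0,1\}$ and put $\xi_0=0$. An active token has key and value

$$v_i=\Big(u_i,\ \sqrt{\tfrac12-\|u_i\|^2},\ \tfrac1{\sqrt2}\Big),\qquad Z_i=2\xi_i\,(\cos\omega y_i,\ \sin\omega y_i)_{\omega\in\Omega}.$$

The keys are unit vectors, and the scores $G_{ij}=\langle v_i,v_j\rangle$ lie in $[0,1]$.

**First block.** A fixed scalar nonlinearity is applied to the scores:

$$K=G^{\circ p}+\sum_{k\ge0}\lambda_kG^{\circ k},\qquad \lambda_k=\min\Big\{\delta^2(1+\delta/8)^k,\ \frac{\Lambda}{(k+1)^2}\Big\}. \tag{2.1}$$

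Starting from $E=0$, the model applies the residual attention layer

$$E\leftarrow E+\frac1{4\Lambda n}\,(Z-\Lambda E-KE)$$

$\lceil8n\log n\rceil$ times. It then outputs $F=G^{\circ p}E$.

A second head attends uniformly to $\mathcal N_i=\{j\text{ active}:G_{ij}>1-\delta\}$. It returns the local average $Y_i=|\mathcal N_i|^{-1}\sum_{j\in\mathcal N_i}2\xi_jy_j$. It also marks token $i$ as *crowded* if $|\mathcal N_i|>1/\delta$.

**Second block.** The *code* $\mathsf c_i$ of an active token consists of its mark and the coordinates of $(F_i,Y_i)$, each rounded to the nearest point of $\mu\mathbb Z\cap[-1/\mu,1/\mu]$. Inactive tokens share one extra code. A hard attention head outputs

$$\hat y=\text{the average of }y_j\text{ over all }j\ge1\text{ with }\xi_j=0\text{ and }\mathsf c_j=\mathsf c_0, \tag{2.2}$$

or $0$ if there is no such $j$.

The width is $r+O(1)$. A forward pass takes $O(ndr+n^3\log n)$ arithmetic operations and evaluations of fixed scalar functions.

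### 2.3 Pretraining: One Gradient Step for the Embedding

Let $y_*=\tau_0+\sup_\sigma\sup_{|z|\le2}|\sigma(z)|$, where $\sigma$ ranges over the pretraining links.

> **Algorithm 1.**
> 1. Starting at $\Gamma=0$, take one gradient step of size one on
> $$\frac1{2T}\sum_{t=1}^T\Big(\mathbb I\{|y^t|>y_*\}-\langle\Gamma,\,x^tx^{t\top}-I\rangle\Big)^2.$$
> 2. Let the columns of $W$ be the top $r$ orthonormal eigenvectors of the resulting $\Gamma$.

## 3 Transformer Learns In-Context under Every Input Distribution

### 3.1 Main Theorem

**Theorem 1.** *Fix $P$, $\mathcal K$, $\mathsf m$, the test noise law, and the link and noise laws of Assumption 2. For every $\varepsilon>0$ there are hyperparameters and a constant $C$, independent of $d,r,\mathcal S$ and $\mathsf s$, with the following property. If*

$$N\ge Cr^p\qquad\text{and}\qquad T\ge C\,\mathsf s\,d\,r^2N,$$

*then with probability at least $0.99$ over the pretraining data, the output of Algorithm 1 satisfies $\mathcal R_N\le\varepsilon$ simultaneously for all test distributions obeying Assumption 1.*

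**Remark 1.**

- A longer prompt can be truncated, so $T=O(\mathsf s\,d\,r^{2+p})$ always suffices. The guarantee of [OSSW24] uses $\tilde\Omega(d^{2Q+1}r)$ pretraining examples, where $Q$ is the information exponent.
- With $p=2$, the set $\mathcal K$ may consist of all polynomials of degree at most $P$ with bounded coefficients. This contains the whole link class of [OSSW24].
- Suppose the link has a fixed, boundedly supported law that gives zero mass to symmetric polynomials. Then $p=1$ suffices. Take a compact set $\mathcal K$ of non-symmetric links with mass close to one, and treat $\sigma\notin\mathcal K$ as one more exceptional event in Appendix E.3.

The next result shows that exact rotational invariance of the task distribution is not needed. We state it directly in $\mathbb R^r$.

**Theorem 2.** *Let $d=r$, and suppose $\mathcal K$ contains no symmetric polynomial. In Assumption 1, take $\sigma$ independent of $\beta$, and replace item 1 by*

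$$\beta=(\beta_0+\rho g)/\sqrt r,\qquad g\sim\mathcal N(0,I_r),\qquad 0<\rho\le1.$$

*Here $\beta_0$ is any random vector, independent of $g$, with $\mathbb E e^{\langle\beta_0,a\rangle^2/4}\le2$ for all unit vectors $a$. For every $\varepsilon>0$ there is a polynomial-time algorithm with $\mathcal R_N\le\varepsilon$ whenever $N\ge Cr$. The algorithm and $C$ depend only on $\varepsilon,\rho,P,\mathcal K,\mathsf m$ and the noise law.*

For the converse statements we use the *sparse parity hypothesis* [Fei02, Ale03] in the following form. Fix an odd $P\ge3$ and $c>0$, and let $s$ be uniform in $\{\pm1\}^D$. A sample consists of a uniformly random $P$-subset $I\subset[D]$ and the sign $\prod_{i\in I}s_i$, flipped with probability $1/10$. The hypothesis says that no polynomial-time algorithm distinguishes $O(D^{P/2-c})$ such samples from samples with uniformly random signs, with constant advantage.

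**Proposition 3.**

*(a) Fix a non-constant polynomial link, Gaussian inputs, and Gaussian noise with $\tau>0$. For all large $r$, every learner with sufficiently small constant risk needs $N=\Omega(r)$, even if it knows $\mathcal S$ and $\sigma$.*

*Now assume the sparse parity hypothesis. For every odd $P\ge3$ there are a link of degree $P$, a noise law and input distributions obeying Assumption 1 with $\mathsf m,\mathsf s=O(1)$, such that the following hold for every $c>0$.*

*(b) If $d=r$ and $\beta$ is uniform on $\{\pm r^{-1/2}\}^r$, no polynomial-time learner reaches risk $1/4$ with $N\le r^{P/2-c}$.*

*(c) If $r=1$ and pretraining uses these inputs, no polynomial-time method reaches risk $1/4$ for all $\mathcal S$ from a total of $d^{P/2-c}$ pretraining and in-context examples.*

The task distribution in (b) is the case $\rho=0$ of Theorem 2 with $\beta_0$ uniform on $\{\pm1\}^r$.

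**Comparison against earlier guarantees.** The table omits logarithmic factors, and $k$ is the generative exponent.

| | Test inputs | Link varies across tasks | Prompt length |
|---|---|---|---|
| [OSSW24] | Gaussian | yes | $r^{4P}$ |
| [NSO+25] | Gaussian | no | $r^{3k/2}$ |
| [OHS25] | Gaussian | no | $r^{3k}$ |
| [KS25] | Gaussian | yes, with test-time training | $r^{k+2}$ |
| Theorem 1 | arbitrary | yes | $r^{p}$ |

For a single non-constant link we have $p=k$, unless the link is symmetric about a point other than zero. In that case $p=2$ and $k=1$.

### 3.2 Proof Sketch of Main Theorem

We condition on the inputs and expand in Hermite polynomials of the *task*. After rescaling, the labels become noisy polynomials of $t_j=\langle g,u_j\rangle$ with $g\sim\mathcal N(0,I_r)$. These variables are jointly Gaussian wherever the points $u_j$ lie.

#### 3.2.1 Inverting the Link up to High-degree Errors

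A label does not determine its index, because $\sigma$ is not injective. Nevertheless, a suitable function of the label equals the index up to an error that is concentrated in high Hermite degrees. Write $\bar\psi(y)=\mathbb E\psi(y+\varsigma)$. A *trigonometric sum* is a finite real linear combination of functions $\cos\omega y$ and $\sin\omega y$.

**Proposition 4.** *Let $\sigma$ be a non-constant polynomial and let $q$ be a polynomial. If $\sigma$ is symmetric about $c$, assume that $q$ is too. For all $\vartheta\in(0,1)$ and $\eta>0$ there is a trigonometric sum $\psi$ such that $e(t)=\bar\psi(\sigma(t))-q(t)$ satisfies*

$$\sum_{k\ge0}\hat e_k^2\,\vartheta^k<\eta .$$

We take $q(t)=t$ for non-symmetric links and a quadratic $q$ otherwise. In both cases $\sigma$ is a polynomial in $q$.

A generative exponent of one only provides a transformation with a nonzero first coefficient. That is enough for Gaussian inputs, where different degrees are orthogonal. For general inputs the degrees mix, and we must control all the low ones at once.

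#### 3.2.2 Attention Matrix that Suppresses High Degrees

The norm of $e$ may be huge, so the error must be filtered out. Least squares does not do this. For example, let $x$ consist of a low-dimensional vector followed by faint copies of its tensor powers. Then $h_k(\langle\beta,x\rangle)$ is nearly linear in $x$, and least squares reproduces it. The following result shows that a good filter always exists if near-duplicates are few.

**Proposition 5.** *Let $G$ be the Gram matrix of $n$ unit vectors in $\mathbb R^D$, and let $0<\delta\le1/4$ and $\nu>0$. Suppose each row of $G$ has at most $M$ entries of absolute value greater than $1-\delta$. Then there is a symmetric matrix $A$ with $0\preceq A\preceq I$ and $A_{ii}\le\nu$ such that*

$$\operatorname{tr}\big((I-A)G\big)\le2\delta n+\frac{MD\log(1/\delta)}{\delta\nu}, \tag{3.1}$$

$$A\circ G^{\circ k}\preceq\big(4(1-\delta/2)^k+\nu\big)I\qquad\text{for all }k\ge0. \tag{3.2}$$

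Inequality (3.1) says that $A$ nearly preserves a random linear function once $n\gg D$. Inequality (3.2) says that it damps chaos of degree $k$ geometrically, down to a floor $\nu$. The geometric part matches the norm in Proposition 4. The floor is chosen afterwards, to absorb $\|e\|^2$.

To build $A$, we choose regression weights that leave a variance of about $\delta$ unexplained at every point in use. This unexplained Gaussian part smooths $e$.

#### 3.2.3 Generalization Error Analysis

The first block solves a kernel ridge problem whose value is at most that of the matrix in Proposition 5. So at most uncrowded tokens, a linear combination of the coordinates of $F_i$ is close to $q(t_i)$. At crowded tokens the local average is already accurate.

Thus the target is nearly a function of the code. That function depends on the unknown link, but there are only $O(1)$ codes. The second block learns it from the held-out labels.

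## 4 Conclusion and Future Direction

For random single-index tasks, the prompt length is controlled by the dimension of the task family under every input distribution of bounded scale. The results have the following limitations.

- The constant $C$ comes from duality and compactness arguments. We obtain no explicit dependence on $\varepsilon$ or $P$, and $C$ may be very large.
- We do not know whether $r^2$ is necessary for symmetric links on arbitrary inputs. On Gaussian inputs it is not [CM20].
- Only the embedding is trained. The other layers are constructed, and they use a non-standard score nonlinearity. We do not show that end-to-end training finds them.

## Appendix A. Preliminaries

We use the Schur product theorem, Cramér's inequality $|h_k(t)|\le Ce^{t^2/4}$, and Mehler's formula. For $\zeta=a+ib$ and $0<\vartheta<1$, the last gives

$$\sum_{k\ge0}\vartheta^k|h_k(\zeta)|^2=\frac1{\sqrt{1-\vartheta^2}}\exp\Big(\frac{\vartheta a^2}{1+\vartheta}+\frac{\vartheta b^2}{1-\vartheta}\Big). \tag{A.1}$$

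The keys of Section 2.2 have last coordinate $1/\sqrt2$. So $G$ dominates the matrix with all entries $1/2$, and therefore

$$G^{\circ k}\preceq2\,G^{\circ(k+1)}. \tag{A.2}$$

**Lemma 6.** *Fix the inputs, let $g\sim\mathcal N(0,I_r)$, and put $t_j=\langle g,u_j\rangle$. For every vector $a$ indexed by the active tokens and every $k\ge0$,*

$$\mathbb E\Big(\sum_ja_jh_k(t_j)\Big)^2\le a^\top G^{\circ k}a .$$

**Proof.** For a unit vector $v$ we have $h_k(\langle z,v\rangle)=\sum_{|\alpha|=k}\sqrt{k!/\alpha!}\;v^\alpha h_\alpha(z)$, where $h_\alpha(z)=\prod_lh_{\alpha_l}(z_l)$. By the multinomial theorem,

$$\sum_ja_jh_k(\langle z,v_j\rangle)=\sum_{|\alpha|=k}b_\alpha h_\alpha(z)\qquad\text{with}\qquad\sum_\alpha b_\alpha^2=a^\top G^{\circ k}a .$$

Substitute $z=(g,0,0)$. The coefficient of $h_{\alpha'}(g)$ becomes $\sum_{l+l'=k-|\alpha'|}b_{(\alpha',l,l')}h_l(0)h_{l'}(0)$. Squaring (A.1) at $\zeta=0$ shows that $\sum_{l+l'=m}h_l(0)^2h_{l'}(0)^2\le1$ for every $m$. The claim follows from Cauchy–Schwarz and the orthonormality of the $h_{\alpha'}(g)$. ∎

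## Appendix B. Proofs for the Embedding Layer

**Lemma 7.** *If $T\ge d$, then with probability at least $0.99$ there is an orthonormal basis $U\in\mathbb R^{d\times r}$ of $\mathcal S$ with $\|W-U\|\le Cr\sqrt{d/T}$.*

**Proof.** The gradient step gives $\Gamma=T^{-1}\sum_t\mathbb I\{|y^t|>y_*\}(x^tx^{t\top}-I)$. Write $z=\langle\beta,x\rangle$. The part of $x$ orthogonal to $\beta$ is independent of $(z,y)$ given $\beta$. Hence

$$\mathbb E\Gamma=a\,\mathbb E\beta\beta^\top=\frac ar\,\Pi,\qquad a=\mathbb E\big[\mathbb I\{|y|>y_*\}(z^2-1)\big].$$

The event $|y|>y_*$ forces $|z|>2$. It has positive probability because the links are unbounded. So $a$ is a positive constant.

Every quadratic form of a summand in a unit vector is sub-exponential with an absolute constant. Bernstein's inequality and a $1/4$-net give $\|\Gamma-\mathbb E\Gamma\|\le C\sqrt{d/T}$ with probability $0.99$. The Davis–Kahan theorem with gap $a/r$ finishes the proof. ∎

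We condition on this event from now on. Write $\beta=Ug/\|g\|$ with $g\sim\mathcal N(0,I_r)$ independent of the inputs and noise. Define

$$t_j=\langle g,u_j\rangle,\qquad b=\frac{B\sqrt r}{\|g\|},\qquad\tilde\sigma(t)=\sigma(bt),\qquad\Delta^2=\sum_{j\text{ active}}\big(f_j-\tilde\sigma(t_j)\big)^2 .$$

**Lemma 8.** *We have $\mathbb P(\Delta>\delta)\le C_B\,\delta^{-2}\,n\,\mathsf s\,\|W-U\|^2$, where $C_B$ depends only on $B$, $P$ and $\mathcal K$.*

**Proof.** Let $\theta=g/\|g\|$, $z=\langle\theta,U^\top x_j\rangle$ and $z'=\langle\theta,W^\top x_j\rangle=bt_j$. Uniformly over $\mathcal K$,

$$\min\{1,|\sigma(z)-\sigma(z')|\}\le C(1+|z'|)^P\,|z-z'|.$$

For every vector $a$ we have $\mathbb E\langle\theta,a\rangle^{2k}\le(2k-1)!!\,(\|a\|^2/r)^k$. An active token has $\|W^\top x_j\|^2/r\le B^2$. By Cauchy–Schwarz, the left side therefore has conditional second moment at most $C_B\|(W-U)^\top x_j\|^2/r$. The mean of this quantity is at most $C_B\,\mathsf s\,\|W-U\|^2$.

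Now sum over $j$ and apply Markov's inequality. If the truncated sum of squares is at most $\delta^2<1$, it equals $\Delta^2$. ∎

## Appendix C. Completeness of Label Transformations

**Proof of Proposition 4.** Suppose the claim fails. Then $q$ lies outside the closure of the linear space $\{\bar\psi(\sigma(\cdot))\}$ in the Hilbert norm $(\sum\hat e_k^2\vartheta^k)^{1/2}$. So there are real $b_k$ with $\sum b_k^2\vartheta^{-k}<\infty$ such that $\varphi=\gamma\sum_kb_kh_k$ satisfies

$$\int\bar\psi(\sigma(t))\,\varphi(t)\,dt=0\ \text{ for all trigonometric sums }\psi,\qquad\int q\varphi\ne0. \tag{C.1}$$

*Step 1: growth.* By Cauchy–Schwarz and (A.1), $\varphi$ extends to an entire function with

$$|\varphi(a+ib)|\le C\exp\Big(-\frac{a^2}{2(1+\vartheta)}+\frac{b^2}{2(1-\vartheta)}\Big).$$

Let $\Phi$ be the entire function with $\Phi(t)=\int_{-\infty}^t\varphi$ on $\mathbb R$. Integrating along rays from $0$ shows that $|\Phi(\zeta)|\le Ce^{C|\zeta|^2}$. It also shows that $\Phi$ is bounded on a sector of positive opening around the positive real axis. By (C.1), $\Phi$ is not constant.

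*Step 2: removing the noise.* By (C.1),

$$\mathbb E[e^{i\omega\varsigma}]\int e^{i\omega\sigma(t)}\varphi(t)\,dt=0\qquad\text{for all real }\omega .$$

The first factor is analytic in a strip and equals one at $\omega=0$, so its zeros are isolated. The second factor is continuous, so it vanishes identically. Hence the image of the signed measure $\varphi(t)\,dt$ under $\sigma$ is zero.

This property is unchanged if we replace $\sigma$ by $-\sigma$. We may therefore assume that the leading coefficient is positive, and we have $\int_{\{\sigma\le y\}}\varphi=0$ for all $y$.

Let $m=\deg\sigma$. If $m$ is odd, then $\{\sigma\le y\}$ is a half-line for large $y$. So $\Phi(t)=0$ for all large $t$, a contradiction. If $m$ is even, the set is an interval, and we obtain

$$\Phi(\iota(t))=\Phi(t)\qquad\text{for all large }t, \tag{C.2}$$

where $\iota(t)$ is the negative real solution of $\sigma(\cdot)=\sigma(t)$.

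*Step 3: symmetries at infinity.* Near infinity we can write $\sigma=c_mR^m$, where $c_m$ is the leading coefficient and $R(\zeta)=\zeta+O(1)$ is univalent and real on the real axis. For each $m$-th root of unity $\omega$, put

$$\iota_\omega(\zeta)=R^{-1}(\omega R(\zeta))=\omega\zeta+O(1).$$

For large $|\zeta|$, these are the $m$ solutions of $\sigma(\cdot)=\sigma(\zeta)$. Moreover $\iota_{-1}$ extends $\iota$.

Let $\mathcal Z$ be the set of $\omega$ such that $\Phi(\iota_\omega(\zeta))=\Phi(\zeta)$ near infinity. It is a group. By (C.2) and the identity theorem it contains $-1$.

Suppose $|\mathcal Z|\ge4$. By Step 1, $\Phi$ is bounded on a sector of positive opening around each ray $\omega\mathbb R_+$ with $\omega\in\mathcal Z$. The remaining sectors have opening strictly less than $\pi/2$, and $\Phi$ is bounded on their boundaries. Since $|\Phi(\zeta)|\le Ce^{C|\zeta|^2}$, the Phragmén–Lindelöf principle bounds $\Phi$ on these sectors too. Then $\Phi$ is constant by Liouville's theorem, a contradiction. Thus $\mathcal Z=\{\pm1\}$.

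*Step 4: monodromy.* Remove from $\mathbb C$ the finitely many $\zeta$ for which $\sigma(\zeta)$ is a critical value of $\sigma$. On the remaining domain, $\iota_{-1}$ continues analytically along every path as a solution of $\sigma(\cdot)=\sigma(\zeta)$.

Continue it around a loop based at a point of large modulus. The result is some $\iota_\omega$. The relation $\Phi(\iota(\zeta))=\Phi(\zeta)$ persists under continuation, so $\omega\in\mathcal Z$. Also $\omega\ne1$, because the identity map continues only to itself.

So $\iota_{-1}$ is single-valued. It is locally bounded because $\sigma$ is proper, and hence it extends to an entire function. Since $\iota_{-1}(\zeta)+\zeta$ is bounded, we get $\iota_{-1}(\zeta)=2c-\zeta$ for a real $c$.

Therefore $\sigma$ is symmetric about $c$. A non-constant polynomial has at most one center, so $q$ is symmetric about $c$ by hypothesis. But $\Phi(2c-t)=\Phi(t)$ gives $\varphi(2c-t)=-\varphi(t)$. Hence $\int q\varphi=0$, which contradicts (C.1). ∎

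## Appendix D. Construction of Attention Matrix

**Proof of Proposition 5.** Call the vectors $v_1,\dots,v_n$ and let $\kappa=\nu/M$. For weights $w\ge0$ define

$$H=\sum_iw_iv_iv_i^\top,\qquad L_{ij}=v_i^\top(I+H)^{-1}v_j,\qquad\Psi(w)=\log\det(I+H)-\delta\sum_iw_i .$$

The function $\Psi$ is concave, with $\partial_i\Psi=L_{ii}-\delta$.

For $S\subset[n]$, let $\Psi^*(S)$ be the maximum of $\Psi$ over $w\in[0,\kappa]^n$ supported on $S$. This is nonnegative and monotone in $S$. The AM–GM inequality for the eigenvalues of $I+H$ gives

$$\Psi^*([n])\le\max_{s\ge0}\big\{D\log(1+s/D)-\delta s\big\}\le D\log(1/\delta).$$

At a maximizer, the optimality conditions give, for $i\in S$,

$$w_i>0\ \Rightarrow\ L_{ii}\ge\delta,\qquad\qquad L_{ii}>\delta\ \Rightarrow\ w_i=\kappa .$$

*Step 1: a fractional partition into designs.* Start with $S=[n]$ and budgets $b_i=1$. While $S$ is nonempty, take a maximizer $w$ for $S$ and proceed as follows.

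- If some $i\in S$ has $L_{ii}>2\delta$, *discard* one such $i$ from $S$.
- Otherwise $w\ne0$, since $w=0$ would give $L_{ii}=1$. Let $\alpha=\min_{i:w_i>0}b_i/w_i$ and *record* $(\alpha,w)$. Replace $b$ by $b-\alpha w$, and remove from $S$ the indices whose budget is now zero.

Each round shrinks $S$, so the procedure stops.

Consider a round that discards $i$. For any feasible $w'$ supported on $S\setminus\{i\}$, concavity gives

$$\Psi(w')\le\Psi(w)+\sum_{j\in S}(L_{jj}-\delta)(w'_j-w_j)\le\Psi(w)-\kappa\delta .$$

Indeed, every summand is nonpositive by optimality, and the $i$-th is at most $-\kappa\delta$. So each discard lowers $\Psi^*(S)$ by at least $\kappa\delta$, and no round raises it. The number of discards is therefore at most

$$n_0=\frac{D\log(1/\delta)}{\kappa\delta}=\frac{MD\log(1/\delta)}{\delta\nu}.$$

Summing over the recorded pairs, we have $\sum\alpha w_i\le1$ for all $i$, with equality unless $i$ was discarded. Every recorded $w$ satisfies

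$$\delta\le L_{ii}\le2\delta\qquad\text{on its support}. \tag{D.1}$$

*Step 2: the matrix.* For a recorded $w$, let $D_w=\operatorname{diag}(w)$ and $A_w=D_wLD_w$. Put $A=\sum\alpha A_w$.

The nonzero eigenvalues of $D_w^{1/2}LD_w^{1/2}$ are those of $H(I+H)^{-1}$. Hence

$$0\preceq D_w^{1/2}LD_w^{1/2}\preceq I. \tag{D.2}$$

It follows that $0\preceq A\preceq\sum\alpha D_w\preceq I$. Also $A_{ii}=\sum\alpha w_i^2L_{ii}\le\kappa\le\nu$. Next,

$$\operatorname{tr}(A_wG)=\operatorname{tr}\big(H^2(I+H)^{-1}\big)=\sum_iw_i(1-L_{ii})\ge(1-2\delta)\sum_iw_i .$$

So $\operatorname{tr}(AG)\ge(1-2\delta)(n-n_0)$, which implies (3.1).

*Step 3: entrywise powers.* Fix a recorded $w$, restrict all indices to its support, and let $\theta=1-\delta$. The matrix $G'=G-L$ is positive semidefinite. By (D.1) its diagonal is at most $\theta$, so $|G'_{ij}|\le\theta$ for all $i,j$. Write

$$G_{ij}^k=(G'_{ij})^k+L_{ij}S_{ij},\qquad S_{ij}=\sum_{l=0}^{k-1}G_{ij}^l\,(G'_{ij})^{k-1-l}.$$

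For any vector $c$,

$$c^\top(A_w\circ G^{\circ k})c=\sum_{i,j}w_iw_jc_ic_jL_{ij}(G'_{ij})^k+\sum_{i,j}w_iw_jc_ic_jL_{ij}^2S_{ij}.$$

The first sum is the trace inner product of the matrix in (D.2) with the positive semidefinite matrix $\big(\sqrt{w_iw_j}\,c_ic_j(G'_{ij})^k\big)_{i,j}$. It is at most the trace of the latter, hence at most $\theta^k\sum_iw_ic_i^2$.

Since $|c_ic_j|\le(c_i^2+c_j^2)/2$, the second sum is at most $\sum_iw_ic_i^2\sum_jw_jL_{ij}^2|S_{ij}|$. We split the inner sum in two.

- If $|G_{ij}|\le\theta$, then $|S_{ij}|\le k\theta^{k-1}$. Moreover $\sum_jw_jL_{ij}^2=v_i^\top H(I+H)^{-2}v_i\le L_{ii}\le2\delta$. These terms contribute at most $2\delta k\theta^{k-1}$.
- There are at most $M$ other indices $j$. For each we have $w_j\le\kappa$, $L_{ij}^2\le4\delta^2$ and $|S_{ij}|\le\sum_{l\ge0}\theta^l=1/\delta$. They contribute at most $4\delta\kappa M\le\nu$.

The binomial theorem gives $\theta^k+2\delta k\theta^{k-1}\le4(\theta+\delta/2)^k$. Therefore

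$$A_w\circ G^{\circ k}\preceq\big(4(1-\delta/2)^k+\nu\big)D_w .$$

Summing over the recorded pairs proves (3.2). ∎

## Appendix E. Generalization Error Analysis and Proof of Theorem 1

We work in a symmetrized experiment, in which token $0$ also has a noisy label and a fair bit $\xi_0$. All $n$ tokens are then exchangeable. The actual experiment is obtained by conditioning on $\xi_0=0$. We write $X$ for the collection of inputs.

### E.1 The First Block

Let $A^\star=G^{\circ p}(K+\Lambda I)^{-1}$. Since $\sum_k\lambda_k\le2\Lambda$, we have $\Lambda I\preceq K+\Lambda I\preceq4\Lambda nI$. So each loop contracts $E-(K+\Lambda I)^{-1}Z$ by the factor $1-1/(4n)$. The columns of $Z$ have norm at most $2\sqrt n$, and the rows of $G^{\circ p}$ have norm at most $\sqrt n$. Hence

$$\text{every entry of }F-A^\star Z\text{ has absolute value at most }2/n. \tag{E.1}$$

Row $i$ of $A^\star$ minimizes the quadratic function

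$$J_i(a)=(a-\mathbf 1_i)^\top G^{\circ p}(a-\mathbf 1_i)+\sum_k\lambda_k\,a^\top G^{\circ k}a+\Lambda\|a\|^2 .$$

Let $J_i^\star$ be the minimum, so that $J_i^\star\le J_i(0)=1$. Let $\mathcal L$ be the set of active, uncrowded tokens.

**Lemma 9.** *If $n\ge\Lambda\delta^{-4}\log(1/\delta)\,(r+2)^p$, then $\sum_{i\in\mathcal L}J_i^\star\le84\,\delta n$ for every $X$.*

**Proof.** Apply Proposition 5 to the vectors $v_i^{\otimes p}$, $i\in\mathcal L$, with $M=1/\delta$ and $\nu=\delta/\Lambda$. Its hypothesis holds because $0\le G_{ij}^p\le G_{ij}$.

Use the rows of the resulting $A$, padded with zeros, as competitors in the $J_i$. All traces below are over $\mathcal L$. We have $A^2\preceq A$ and $(I-A)^2\preceq I-A$.

By (3.1) and the bound on $n$, the first terms of the $J_i$ sum to at most $3\delta n$. The last terms sum to at most $\Lambda\operatorname{tr}A\le\delta n$.

For the middle terms, let $j=\lceil k/p\rceil$. Use (A.2), and then test (3.2) on the all-ones vector. This gives

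$$\operatorname{tr}(A^2G^{\circ k})\le2\operatorname{tr}(AG^{\circ pj})\le8n\big((1-\delta/4)^k+\nu\big).$$

Finally, $\sum_k\lambda_k(1-\delta/4)^k\le\delta^2\sum_k(1-\delta/8)^k=8\delta$, and $\nu\sum_k\lambda_k\le2\delta$. So the middle terms sum to at most $80\,\delta n$. ∎

**Lemma 10.** *Let $\psi$ be a trigonometric sum and $q$ a polynomial of degree at most $p$. Both may depend on $(g,\sigma)$. Put $e(t)=\bar\psi(\tilde\sigma(t))-q(t)$. Let $\Theta$ be a constant, and let $\mathcal G$ be an event determined by $(X,g,\sigma)$ on which $\Delta\le1$ and*

$$\|q\|^2+\sum_k\frac{\hat e_k^2}{\lambda_k}+\frac{\|\psi\|_\infty^2+\|\psi'\|_\infty^2}{\Lambda}\le\Theta .$$

*Then for every active token $i$,*

$$\mathbb E\Big[\mathbb I_{\mathcal G}\Big(\sum_jA^\star_{ij}\,2\xi_j\psi(y_j)-q(t_i)\Big)^2\,\Big|\,X\Big]\le28\,\Theta J_i^\star .$$

**Proof.** Let $a$ be row $i$ of $A^\star$. It depends only on $X$. The error is the sum of four terms, which we bound on $\mathcal G$.

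1. The term $\sum_ja_j\big(2\xi_j\psi(y_j)-\bar\psi(f_j)\big)$ has independent centered summands given $(X,g,\sigma)$. Its conditional second moment is at most $2\|\psi\|_\infty^2\|a\|^2$.

2. The term $\sum_ja_j\big(\bar\psi(f_j)-\bar\psi(\tilde\sigma(t_j))\big)$ has square at most $\|\psi'\|_\infty^2\|a\|^2\Delta^2$.

3. The third term is $\sum_ja_je(t_j)$. Since $\sum\lambda_k<\infty$, we have $\sum|\hat e_k|<\infty$. By Cramér's inequality the Hermite series of $e$ converges to $e$ pointwise. Cauchy–Schwarz then bounds the square of this term by
$$\Theta\sum_k\lambda_k\Big(\sum_ja_jh_k(t_j)\Big)^2 .$$
This expression no longer involves $e$. By Lemma 6 its mean is at most $\Theta\sum_k\lambda_ka^\top G^{\circ k}a$.

4. The term $\sum_j(a-\mathbf 1_i)_j\,q(t_j)$ has square at most $\Theta\sum_{k\le p}\big(\sum_j(a-\mathbf 1_i)_jh_k(t_j)\big)^2$. By Lemma 6 and (A.2), the mean of this is at most $7\Theta\,(a-\mathbf 1_i)^\top G^{\circ p}(a-\mathbf 1_i)$.

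The four bounds sum to at most $7\Theta J_i^\star$. The square of a sum of four terms is at most four times the sum of their squares. ∎

### E.2 The Second Block

**Lemma 11.** *Suppose the codes take at most $n_c$ values. Suppose they are computed, equivariantly in the tokens, from the inputs, the bits, and the labels with $\xi_j=1$. Let $\mathrm{dec}$ be a function on codes that may depend on the task, with $|\mathrm{dec}|\le R$. Then the predictor (2.2) satisfies*

$$\mathcal R_N\le4\,\mathbb E|f_0-\mathrm{dec}(\mathsf c_0)|+2\tau\sqrt{2n_c/n}+2Rn_c/n .$$

**Proof.** For each $i$ with $\xi_i=0$, define $\hat y_i$ as in (2.2), with $i$ in the role of the query. By exchangeability,

$$\mathcal R_N=\frac2n\,\mathbb E\sum_{i:\,\xi_i=0}|\hat y_i-f_i| .$$

Condition on everything except the noise of the tokens with $\xi_i=0$. This fixes the codes. Group these tokens by code, and let $\eta_i=|f_i-\mathrm{dec}(\mathsf c_i)|$.

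In a group of size $m\ge2$,

$$\mathbb E|\hat y_i-f_i|\le\eta_i+\frac1{m-1}\sum_{j\ne i}\eta_j+\frac{\tau}{\sqrt{m-1}} .$$

So the group contributes at most $2\sum_i\eta_i+\tau\sqrt{2m}$. A group of size one contributes at most $\eta_i+R$. Sum over the at most $n_c$ groups and apply Cauchy–Schwarz to $\sum\sqrt m$. ∎

### E.3 Proof of Theorem 1

We prove $\mathcal R_N\le C_0\sqrt\varepsilon$ for $\varepsilon\le1$, with $C_0$ independent of $\varepsilon$. This is enough. The constants are chosen in the order $B$, $\delta$, $(\Omega,\Lambda)$, $\mu$, $C$.

*Step 1: scale.* Choose $B$ so that $\mathbb P(\text{token }0\text{ is inactive})\le\varepsilon$ and $\mathbb P(b\notin[1,B^2])\le\varepsilon$.

The first requirement can be met because $\mathbb E\|W^\top x_0\|^2/r\le2\mathsf m^{1/P}+2\mathsf s\|W-U\|^2$, and the last term is at most $1$ once $C$ is large. The second can be met because $\|g\|/\sqrt r$ is tight in $(0,\infty)$, uniformly in $r$.

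Let $\mathcal K'=\{\sigma(b\,\cdot):\sigma\in\mathcal K,\ 1\le b\le B^2\}$. This set is compact, and it has no symmetric member if $p=1$. Define the event

$$\mathcal G=\{1\le b\le B^2,\ \Delta\le\delta\}.$$

By Lemmas 7 and 8, $\mathbb P(\mathcal G^c)\le2\varepsilon$ once $C$ is large in terms of $B$, $\delta$ and $\varepsilon$.

*Step 2: a finite list of decoders.* Write each $\sigma_0\in\mathcal K'$ as $\sigma_0(t)=\chi(q(t))$, where $\chi$ is a polynomial of degree at most $P$ and $q$ is chosen as follows.

- If $\sigma_0$ is not symmetric, take $q(t)=t$.
- If $\sigma_0$ is non-constant and symmetric about $c$, take $(t-c)^2$, centered and normalized in $L^2(\gamma)$.
- If $\sigma_0$ is constant, take $q=0$ and $\chi=\sigma_0$.

The coefficients of $\chi$ are bounded in terms of $\mathcal K'$ alone. Indeed, $\|\chi(q(\cdot))\|$ is continuous and positive on the compact set of pairs in which $\chi$ has a unit coefficient vector and $q$ is centered, normalized and of degree at most two.

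For each $\sigma_0$, Proposition 4 gives a $\psi$ such that $e(t)=\bar\psi(\tilde\sigma(t))-q(t)$ satisfies

$$\sum_k\hat e_k^2\,(1+\delta/8)^{-k}<\delta^2 \tag{E.2}$$

at $\tilde\sigma=\sigma_0$. For constant $\sigma_0$ we take $\psi=0$. Since $\bar\psi$ is Lipschitz, (E.2) persists for all $\tilde\sigma$ in a neighborhood of $\sigma_0$. Shrink this neighborhood so that the coefficients of $\tilde\sigma-\sigma_0$ are at most $\delta$.

Take a finite subcover of $\mathcal K'$. Assign to each $\tilde\sigma$ the triple $(\psi,q,\chi)$ of the first neighborhood that contains it.

Let $\Omega$ contain all frequencies of these finitely many $\psi$. Choose $\Lambda\ge1$ larger than every $\|\psi\|_\infty^2+\|\psi'\|_\infty^2$, and larger than

$$\sup_{\tilde\sigma\in\mathcal K'}\sum_k(k+1)^2\hat e_k^2=\sup_{\tilde\sigma\in\mathcal K'}\|e+te'-e''\|^2 .$$

This supremum is finite, because $e,e',e''$ have uniformly polynomial growth. By (2.1) and (E.2), $\sum_k\hat e_k^2/\lambda_k\le2$. So Lemma 10 applies on $\mathcal G$ with $\Theta=4$.

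*Step 3: uncrowded tokens.* Let $\hat q=\sum_jA^\star_{0j}\,2\xi_j\psi(y_j)$. For $C$ large, Lemmas 9 and 10 and exchangeability give

$$\mathbb E\big[\mathbb I_{\mathcal G}\,\mathbb I\{0\in\mathcal L\}\,(\hat q-q(t_0))^2\big]\le112\cdot84\,\delta .$$

If token $0$ is active, then given $X$ the variable $t_0$ is centered Gaussian with variance at most $1/2$. On $\mathcal G$ we also have $|\chi(q(t_0))-f_0|\le C_1\delta(1+|t_0|)^P$.

Neither $C_1$ nor the bounds on $\chi$ and $q$ depend on $\delta$. So for small $\delta$,

$$\mathbb P\big(\mathcal G,\ 0\in\mathcal L,\ |\chi(\hat q)-f_0|>\varepsilon/2\big)\le\varepsilon .$$

*Step 4: crowded tokens.* Write

$$Y_0-f_0=\frac1{|\mathcal N_0|}\sum_{j\in\mathcal N_0}(2\xi_jy_j-f_j)+\frac1{|\mathcal N_0|}\sum_{j\in\mathcal N_0}(f_j-f_0).$$

If token $0$ is crowded, the first average has more than $1/\delta$ terms. They are conditionally independent and centered, with variances at most $2(f_j^2+\tau^2)$. On $\mathcal G$ we have $|f_j|\le C_2(1+|t_j|)^P$.

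For $j\in\mathcal N_0$ we have $\|u_j-u_0\|^2\le2\delta$. On $\mathcal G$,

$$|f_j-f_0|\le2\delta+C_2(1+|t_0|+|t_j|)^P\,|t_j-t_0| .$$

Hence $\mathbb E[\mathbb I_{\mathcal G}(Y_0-f_0)^2\mid X]\le C_3\delta$ whenever token $0$ is crowded, with $C_3$ independent of $\delta$. So for small $\delta$,

$$\mathbb P\big(\mathcal G,\ 0\text{ is crowded},\ |Y_0-f_0|>\varepsilon/2\big)\le\varepsilon .$$

We now fix $\delta$, and with it $\Omega$ and $\Lambda$.

*Step 5: rounding.* The number $\hat q$ is a linear combination of the entries of $(A^\star Z)_0$, with coefficients from a finite list. Apply Lemma 10 with $q=0$ and $\psi=\cos(\omega\,\cdot)$ or $\sin(\omega\,\cdot)$. It shows that these entries have second moments on $\mathcal G$ bounded independently of $d,r,n$. The same holds for $Y_0$ by Step 4.

Define $\mathrm{dec}$ on a crowded code as the rounded value of $Y_0$. On an uncrowded code, define it as $\chi$ of the above linear combination of the rounded $F_0$. On the inactive code, set it to $0$.

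Take $\mu$ small and $n\ge1/\mu$. By (E.1) and Chebyshev's inequality, outside an event of probability $\varepsilon$, the finite loop and the rounding change $\chi(\hat q)$ and $Y_0$ by at most $\varepsilon/2$ on $\mathcal G$. Collecting the exceptional events gives

$$\mathbb P\big(|f_0-\mathrm{dec}(\mathsf c_0)|>\varepsilon\big)\le6\varepsilon .$$

*Step 6: conclusion.* Clip $\mathrm{dec}$ to $[-R,R]$ with $R=\varepsilon^{-1/2}$. Then

$$\mathbb E|f_0-\mathrm{dec}(\mathsf c_0)|\le\sqrt\varepsilon\;\mathbb Ef_0^2+\varepsilon+12\sqrt\varepsilon .$$

The moment $\mathbb Ef_0^2$ is bounded in terms of $P$, $\mathcal K$ and $\mathsf m$. The number of codes depends only on $|\Omega|$ and $\mu$. So for $C$ large, Lemma 11 gives $\mathcal R_N\le C_0\sqrt\varepsilon$.

The event of Lemma 7 does not involve the test distribution. The bound therefore holds for all test distributions at once. ∎

## Appendix F. Proof of Theorem 2

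We use the matrix of Proposition 5 in place of $A^\star$, and we condition on the link.

Let $u_i=x_i/(B\sqrt r)$, and call token $i$ active if $\|u_i\|^2\le1/8$. Choose $B$ so that token $0$ is inactive with probability at most $\varepsilon$. Then $f_i=\tilde\sigma(t_i)$, where $t_i=\langle\beta_0+\rho g,u_i\rangle$ and $\tilde\sigma=\sigma(B\,\cdot)$.

*The algorithm.* Let $\mathcal N_i$ consist of the active $j$ with $\|u_j-u_i\|\le4\sqrt\delta$. Define $Y_i$ and crowded tokens from these sets as before. Call token $i$ *short* if $\|u_i\|\le\delta^{1/4}$. Let $\mathcal L$ be the set of active tokens that are neither crowded nor short. Put $v_i=u_i/\|u_i\|$ for $i\in\mathcal L$, and let $G$ be the Gram matrix of these vectors.

If $|G_{ij}|>1-\delta$, then $u_j$ lies within distance $\sqrt\delta$ of the line $\mathbb Rv_i$. Inside the unit ball, this tube is covered by at most $3/\sqrt\delta$ sets of diameter at most $4\sqrt\delta$. Each such set contains at most $1/\delta$ tokens of $\mathcal L$. So Proposition 5 applies with $M=3\delta^{-3/2}$.

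A suitable $A$ can be found in polynomial time. Choose $k_0$ with $4(1-\delta/2)^{k_0}\le\nu$. Maximize $\operatorname{tr}(AG)$, to additive accuracy $\delta n$, subject to $0\preceq A\preceq I$, $A_{ii}\le\nu$, and (3.2) for $k\le k_0$. This semidefinite program is bounded, and a small constant multiple of $I$ is strictly feasible.

Since $A'\preceq cI$ implies $A'\circ G\preceq cI$, the solution satisfies (3.2) for all $k$, with $2\nu$ in place of $\nu$. For $n\ge C(\delta,\nu)\,r$ it also satisfies $\operatorname{tr}((I-A)G)\le4\delta n$. We permute the tokens at random beforehand, which makes the computation equivariant in distribution.

For $i\in\mathcal L$, put $F_i=\|u_i\|\sum_{j\in\mathcal L}A_{ij}Z_j/\|u_j\|$. The code of a token records its type and the rounded values of $F_i$ and $Y_i$, where these are defined. The prediction is (2.2).

*Analysis.* For a trigonometric sum $\psi$, let $e(t)=\bar\psi(\tilde\sigma(t))-t$ and

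$$\hat t_i=\|u_i\|\sum_{j\in\mathcal L}A_{ij}\,\frac{2\xi_j\psi(y_j)}{\|u_j\|}.$$

Fix the inputs. The vector with entries $(\hat t_i-t_i)/\|u_i\|$ is the sum of three parts.

1. The first is $A-I$ applied to $(\langle\beta_0+\rho g,v_j\rangle)_j$. The second-moment matrix of $\beta_0+\rho g$ is at most $4I$. So this part has mean squared norm at most $16\delta n$.

2. The second comes from dropout and label noise. Its mean squared norm is at most $2\|\psi\|_\infty^2\,\delta^{-1/2}\operatorname{tr}A^2\le2\|\psi\|_\infty^2\,\delta^{-1/2}\nu n$.

3. The third is $A$ applied to $(e(t_j)/\|u_j\|)_j$. Given $\beta_0$, expand $e(t_j)=\sum_kc_{jk}h_k(\langle g,v_j\rangle)$. We have $\mathbb E[h_k(\langle g,v_i\rangle)h_l(\langle g,v_j\rangle)]=\mathbb I\{k=l\}G_{ij}^k$. By $A^2\preceq A$ and (3.2), the mean squared norm of this part is at most
$$\delta^{-1/2}\sum_j\mathbb E\sum_kc_{jk}^2\big(4(1-\delta/2)^k+2\nu\big). \tag{F.1}$$

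To bound (F.1), let $\mathsf T_s$ denote convolution with $\mathcal N(0,s)$, and let $\zeta\sim\mathcal N(0,1)$. Put $m_j=\langle\beta_0,u_j\rangle$ and $s_j=\rho^2\|u_j\|^2$. Then

$$\sum_kc_{jk}^2(1-\delta/2)^k=\mathbb E_\zeta\Big[(\mathsf T_{\delta s_j/2}\,e)\big(m_j+\sqrt{(1-\delta/2)s_j}\,\zeta\big)^2\Big].$$

Let $s=\rho^2\delta^{3/2}/2$, so that $s\le\delta s_j/2$. By Jensen's inequality, the right side is at most $\mathbb E_\zeta\big[(\mathsf T_se)(m_j+\sqrt{s_j-s}\,\zeta)^2\big]$.

We have $s\le s_j-s\le1/4$ and $\mathbb Ee^{2m_j^2}\le2$. Also $e^{-2(t-m)^2}\le e^{-t^2+2m^2}$. After averaging over $\beta_0$, the density of $m_j+\sqrt{s_j-s}\,\zeta$ is therefore at most $2(2\pi s)^{-1/2}e^{-t^2}$. This is at most $2s^{-1/2}$ times the density of $\mathcal N(0,1-s)$. Hence

$$\mathbb E\sum_kc_{jk}^2(1-\delta/2)^k\le2s^{-1/2}\,\mathbb E\big[(\mathsf T_se)(\sqrt{1-s}\,\zeta)^2\big]=2s^{-1/2}\sum_k\hat e_k^2(1-s)^k .$$

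By Proposition 4 and compactness, a finite list of trigonometric sums contains, for each link, one that makes this bound smaller than $\delta^2$. Let $\Omega$ contain their frequencies.

Next, $\mathbb E\sum_kc_{jk}^2=\mathbb Ee(t_j)^2\le2\|\psi\|_\infty^2+1$. Choose $\nu$ small in terms of $\delta$ and the finite list. Then $\sum_{i\in\mathcal L}\mathbb E(\hat t_i-t_i)^2\le C_4\delta n$ with an absolute constant $C_4$.

We decode tokens in $\mathcal L$ by $\tilde\sigma(\hat t_i)$, short tokens by $\tilde\sigma(0)$, and the other crowded tokens by $Y_i$. The variables $t_i$ and $t_i-t_j$ are sub-Gaussian at scales $\|u_i\|$ and $\|u_i-u_j\|$. So, as in Steps 3 and 4 of Appendix E.3, all three errors tend to zero in probability as $\delta\to0$. The convergence is uniform in $r$, the link, and the laws of the inputs and of $\beta_0$.

Since $\|A\|\le1$, each coordinate of $F_0$ has second moment at most $4\delta^{-1/2}$ on $\{0\in\mathcal L\}$. The rounding and clipping arguments of Steps 5 and 6 now complete the proof. ∎

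## Appendix G. Proof of Proposition 3

**(a)** Let $f_\beta=\sigma(\langle\beta,\cdot\rangle)$. The Gaussian $L^1$ distance between $f_\beta$ and $f_{\beta'}$ is a continuous function of $\langle\beta,\beta'\rangle$, and it is positive on $[-1/2,1/2]$. Call its minimum on this interval $3c_0$.

For any function $\hat f$, the set of $\beta$ with $\|\hat f-f_\beta\|_{L^1}\le c_0$ therefore lies in a pair of opposite caps of total measure at most $2e^{-r/8}$. A learner with risk at most $c_0/2$ outputs an $\hat f$ whose set contains $\beta$ with probability at least $1/2$.

By Fano's inequality, the mutual information between $\beta$ and the examples is at least $r/16-2\log2$. Comparing each label with pure noise shows that it is at most $N\|\sigma\|^2/(2\tau^2)$. Hence $N=\Omega(r)$.

**(b)** We follow the usual route from random parities to hardness of learning; compare [Dan16]. Let $D=r$ and $\beta=s/\sqrt D$. Map a $P$-subset $I$ to the input $x=\sqrt{D/P}\sum_{i\in I}\mathbf 1_i$. Then $\|x\|^2=D$ and $\|\mathbb Exx^\top\|=P$.

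Let $\sigma$ be the polynomial of degree at most $P$ with

$$\sigma\big((P-2j)/\sqrt P\big)=(-1)^j\qquad\text{for }0\le j\le P .$$

It has $P$ sign changes, so its degree is $P$. It is odd, by uniqueness of interpolation. By construction, $\sigma(\langle\beta,x\rangle)=\prod_{i\in I}s_i$.

Let $\pi_\pm(y)=\frac12e^{-|y\mp1|}$. Given an observed sign $\pm1$, draw $y$ from $(9\pi_\pm-\pi_\mp)/8$. This is a probability density because $e^2<9$. After averaging over the flip, $y$ is exactly the true parity plus independent Laplace noise.

Run the learner on these examples, and use one further sample as the query. If its risk is at most $1/4$, the sign of its prediction equals the true parity with probability at least $3/4$. It then equals the observed sign with probability at least $0.7$. For uniformly random signs this probability is $1/2$. This contradicts the hypothesis.

**(c)** Use the same construction with $D=d$ and $\mathcal S=\mathbb Rs$. Then $\|\Pi x\|^2\le P$, and each task has index $\pm s/\sqrt d$. Since $\sigma$ is odd and the noise is symmetric, we can simulate a task by multiplying all its labels by one random sign. Thus the pretraining data and the test prompt can both be generated from parity samples. The test in (b) again contradicts the hypothesis. ∎
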